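\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The Exact Delay-Independent Absolute Stability Threshold for Reaction-Diffusion Genetic Regulatory Networks with Gene-Dependent Time-Varying Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the delays of a reaction-diffusion genetic regulatory network may increase before its state estimation error can diverge. The domain is a box with Dirichlet boundary conditions, and the observer gains act gene by gene. The regulation is known only through a sector bound, so its slopes may vary in time. Each gene has its own translation and transcription delays. They are bounded but arbitrarily long, and their derivatives are bounded from above by $\mu_1$ and $\mu_2$. For a strongly connected network with static gain matrix $G$, put $\nu=(1-\mu_1)_+(1-\mu_2)_+$ and
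\[
\Theta=\inf_{2\le r\le\infty}\ \nu^{-1/r}\inf_{\Lambda>0\ \mathrm{diagonal}}\|\Lambda G\Lambda^{-1}\|_r .
\]
For a general network, take the maximum over its strongly connected components. If $\Theta<1$, the error decays exponentially for all such delays and slopes. If $\Theta>1$ and $\mu_1+\mu_2>0$, it grows exponentially for some slopes and some smooth periodic delays. In particular, the diagonal quadratic stability test becomes exact as the rate bounds tend to zero. The $M$-matrix test is exact when each gene has at most $1/\nu$ regulators. Between these regimes both tests can be conservative.
\end{abstract}

\section{Introduction}

Transcription and translation take time, and the time they take changes with the condition of the cell. Models of genetic regulatory networks (GRNs) therefore contain time-varying delays, usually specified by upper bounds on their size and their derivative. Reaction-diffusion terms account for the movement of mRNA and protein \cite{Ma,HanCSSP}.

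Han, Zhang, Wu and Wang \cite{Source} designed a state observer for such networks. They use the regulation function only through a sector bound, and they give linear matrix inequalities (LMIs) sufficient for the estimation error to vanish. A large part of this literature is devoted to making such conditions less conservative. This raises the question of where the true boundary lies, and in particular how it depends on the derivative bound $\mu$.

For delays of arbitrary size there are two standard tests. Quadratic Lyapunov--Krasovskii functionals and $L^2$ small-gain arguments charge a factor $(1-\mu)^{-1/2}$ for each delay \cite{KaoRantzer}. Comparison arguments lead to $M$-matrix conditions \cite{ZhangWuZou}, which need no derivative bound but treat repression and activation alike. Conditions of Halanay type continue to be used for GRNs \cite{Belgacem}.

Exact results are known in neighbouring settings. With constant delays and constant coefficients, delay-independent stability is a structured singular value condition \cite{ChenLatchman}. Difference equations with constant delays and switching coefficients are treated in \cite{CMS}. For positive systems the variation of the delay is irrelevant \cite{LiuYuWang,Briat}. Scaled small-gain conditions are necessary when each uncertainty ranges over a whole ball of time-varying operators \cite{KhammashPearson,MegretskiTreil,Shamma,YoungDahleh}, with an analogue for slowly varying operators \cite{PoollaTikku}. These converse theorems do not apply to delays, which form a very small part of such a ball. A delay with $\mu<1$ cannot even change the order in which the values of a signal arrive. We know of no earlier exact threshold for $0<\mu<1$ and general signed coupling.

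This paper gives that threshold for sector-bounded, possibly time-varying regulation and gene-dependent delays with a one-sided derivative bound. It is the best of the scaled $L^r$ small-gain bounds, $2\le r\le\infty$. The scaled matrix norms involved also appear as sufficient conditions for boundary stabilization of hyperbolic systems \cite{CoronNguyen}. Sufficiency is a small-gain argument, and the contribution is the converse. Its proof has three parts.
\begin{enumerate}
\item If every $L^r$ test fails, some finite list of signal values reproduces itself with amplification after a rearrangement of each channel.
\item These rearrangements can be carried out, with negligible loss, by maps that preserve order.
\item The order-preserving maps are realized by periodic delays.
\end{enumerate}
As an application we obtain a sharp condition on the set of measured genes for observers with gene-wise gains.

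Section II contains the model and four lemmas. Section III proves the threshold and applies it to observer design. Section IV gives examples, and Section V concludes.

\textbf{Notation.} We write $\langle n\rangle=\{1,\dots,n\}$ and $s_+=\max(s,0)$, and $e_j$ is the $j$th unit vector. For a real square matrix $B$, $|B|$ is its entrywise absolute value, $\rho(B)$ its spectral radius, and $\|B\|_r$ its operator norm on real $\ell^r$. The principal submatrix on an index set $C$ is $B_C$. The graph of $B$ has an edge $j\to i$ when $B_{ij}\ne0$. The sign of a walk is the sign of the product of its entries.

\section{Model description and preliminaries}

On $\Omega=\{x\in\mathbb R^l:|x_k|<L_k,\ k\in\langle l\rangle\}$, with zero Dirichlet boundary values, consider the GRN
\begin{equation}\label{plant}
\begin{aligned}
\partial_t\tilde m_i&=\sum_kD_{ik}\partial_{x_k}^2\tilde m_i-a_i\tilde m_i+\sum_jw_{ij}g_j\big(\tilde p_j(t-\sigma_j(t),x)\big)+q_i,\\
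\partial_t\tilde p_i&=\sum_kD^*_{ik}\partial_{x_k}^2\tilde p_i-c_i\tilde p_i+b_i\tilde m_i(t-\tau_i(t),x),\qquad i\in\langle n\rangle .
\end{aligned}
\end{equation}
Here $\tilde m_i$ and $\tilde p_i$ are the mRNA and protein concentrations. The constants $a_i,b_i,c_i,D_{ik},D^*_{ik}$ are positive, and $w_{ij}$ has either sign or is zero. Each $g_j$ is nondecreasing with Lipschitz constant $\xi_j>0$, for example a Hill function with exponent at least one, extended by zero. The delays are of class $C^1$ and satisfy
\begin{equation}\label{delays}
0\le\tau_i(t),\sigma_i(t)\le d,\qquad \dot\tau_i(t)\le\mu_1,\qquad \dot\sigma_i(t)\le\mu_2,
\end{equation}
with $\mu_1,\mu_2\ge0$. This is the model of \cite{Source}, except that the delays may differ between genes.

The observer is a copy of \eqref{plant} with states $\hat m_i,\hat p_i$ and added terms $K_{1i}(\tilde m_i-\hat m_i)$ and $K_{2i}(\tilde p_i-\hat p_i)$. The gains are nonnegative, and they are zero for unmeasured species. Let
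\[
\mathcal A_i=-\sum_kD_{ik}\partial_{x_k}^2+a_i+K_{1i},\qquad
\mathcal C_i=-\sum_kD^*_{ik}\partial_{x_k}^2+c_i+K_{2i}.
\]
These Dirichlet operators share the first eigenfunction $\varphi(x)=\prod_k\cos(\pi x_k/2L_k)$, with eigenvalues
\[
\bar a_i=a_i+K_{1i}+\frac{\pi^2}4\sum_k\frac{D_{ik}}{L_k^2},\qquad
\bar c_i=c_i+K_{2i}+\frac{\pi^2}4\sum_k\frac{D^*_{ik}}{L_k^2}.
\]
The \emph{static gain matrix} $G$ is defined by
\[
G_{ij}=\frac{b_iw_{ij}\xi_j}{\bar a_i\bar c_i}.
\]
The errors $y_i=b_i(\tilde m_i-\hat m_i)/\bar c_i$ and $p_i=\tilde p_i-\hat p_i$ obey
\begin{equation}\label{error}
\begin{aligned}
\partial_ty_i&=-\mathcal A_iy_i+\bar a_i\sum_jG_{ij}\,\delta_j(t,x)\,p_j(t-\sigma_j(t),x),\\
\partial_tp_i&=-\mathcal C_ip_i+\bar c_i\,y_i(t-\tau_i(t),x).
\end{aligned}
\end{equation}
The \emph{slope} $\delta_j(t,x)\in[0,1]$ is a difference quotient of $g_j/\xi_j$. It depends on the unknown trajectory, and the sector condition retains only the fact that it lies in $[0,1]$. With zero gains, \eqref{error} also governs the difference of two solutions of \eqref{plant}. Solutions are understood in the mild sense, with bounded continuous initial histories.

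\begin{definition}
System \eqref{error} is \emph{absolutely stable independently of delay} if for every $d$ there are $C,\kappa>0$ such that
\[
\|(y,p)(t)\|_{L^\infty}\le Ce^{-\kappa t}\sup_{-d\le s\le0}\|(y,p)(s)\|_{L^\infty},\qquad t\ge0,
\]
for all delays satisfying \eqref{delays} and all measurable slopes with values in $[0,1]$.
\end{definition}

Put $\nu_1=(1-\mu_1)_+$, $\nu_2=(1-\mu_2)_+$ and $\nu=\nu_1\nu_2$. Define
\[
\rho_r(B)=\inf_{\Lambda>0\ \mathrm{diagonal}}\|\Lambda B\Lambda^{-1}\|_r,\qquad
\theta(B,\nu)=\inf_{2\le r\le\infty}\nu^{-1/r}\rho_r(B),
\]
with $\theta(B,0)=\rho_\infty(B)$. Finally, let
\begin{equation}\label{Theta}
\Theta(G,\nu)=\max_C\theta(G_C,\nu),
\end{equation}
where $C$ runs over the strongly connected components of the graph of $G$.

The first lemma collects elementary properties of the scaled norms.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] Suppose that $0<r<\infty$, $d_i>0$, and $\sum_id_i|(Bv)_i|^r\le\gamma^r\sum_id_i|v_i|^r$ for all $v$. Then $\rho_2(B)\le\gamma$. In particular, $\rho_2\le\rho_r$ for $2\le r\le\infty$.
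\item[(b)] $\rho_\infty(B)=\rho(|B|)$. If each row of $B$ has at most $\Delta$ nonzero entries, then $\rho_r(B)\ge\Delta^{-1/r}\rho(|B|)$. Hence $\theta(B,\nu)=\rho(|B|)$ for $\nu\le1/\Delta$.
\item[(c)] Passing to a principal submatrix does not increase $\rho_r$. For a block triangular matrix, $\rho_r$ is the maximum over the diagonal blocks.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Average the inequality over a centred Gaussian vector with covariance $X$. This gives
\[
\sum_id_i(BXB^T)_{ii}^{r/2}\le\gamma^r\sum_id_iX_{ii}^{r/2}.
\]
Let $\gamma'>\gamma$. The diagonals of $BXB^T-\gamma'^2X$, for positive semidefinite $X$ of trace one, form a compact convex set. By the last inequality this set misses the nonnegative orthant. Strict separation gives a diagonal $Q\ge0$ with $B^TQB<\gamma'^2Q$. Then $Q>0$ and $\rho_2(B)\le\gamma'$. The case $r=\infty$ follows by a limit.

(b) The first identity is a standard consequence of the Perron--Frobenius theorem. Testing $\Lambda B\Lambda^{-1}$ on the sign vector of a row gives $\|\Lambda B\Lambda^{-1}\|_r\ge\Delta^{-1/r}\|\Lambda B\Lambda^{-1}\|_\infty$.

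(c) Coordinate projections have norm one. In a block triangular matrix, a diagonal scaling makes the off-diagonal blocks arbitrarily small.
\end{IEEEproof}

The next lemma turns the failure of all $L^r$ tests into one finite object. Its fixed-point step extracts a power function from a dilation-invariant cone, in the spirit of Choquet and Deny \cite{ChoquetDeny}.

\begin{lemma}\label{list}
Let $G$ be irreducible, let $\nu\in(0,1)$ be rational, and suppose that $\theta(G,\nu)>1$. Then there are $\lambda>1$ and a nonempty finite list $V$ of nonzero vectors, invariant under $v\mapsto-v$, such that
\begin{equation}\label{tails}
\#\{v\in V:|(Gv)_i|\ge\lambda s\}\ \ge\ \nu\,\#\{v\in V:|v_i|\ge s\}
\end{equation}
for all $i\in\langle n\rangle$ and $s>0$. Members of $V$ are counted with multiplicity.
\end{lemma}

\begin{IEEEproof}
Choose $\lambda>1$ with $\lambda^3<\theta(G,\nu)$. For an integer $m$, let $V_m$ be the set of $v\ne0$ with all $|v_j|\in\{0\}\cup[\lambda^{-m},\lambda^m]$. To $v\in V_m$ attach the array
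\[
E_{ik}(v)=\mathbf 1\{|(Gv)_i|\ge\lambda^{k+2}\}-\nu\,\mathbf 1\{|v_i|\ge\lambda^k\},\qquad i\in\langle n\rangle,\ |k|\le m .
\]
Only finitely many arrays occur, and they are rational. By Ville's theorem of the alternative, one of the following holds:
\begin{itemize}
\item a nontrivial combination of these arrays with nonnegative integer coefficients is entrywise nonnegative;
\item there are $\psi_{ik}\ge0$ with $\sum_{i,k}\psi_{ik}E_{ik}(v)<0$ for all $v\in V_m$.
\end{itemize}
In the first case we get a list satisfying \eqref{tails}. Indeed, use the index $k$ with $\lambda^k\le s<\lambda^{k+1}$, or $k=-m$ if $s<\lambda^{-m}$; for $s>\lambda^m$ the right side is zero. Adjoining the negatives of all members finishes the proof.

Suppose instead that the second case holds for every $m$. The functions $\Psi_i(s)=\sum_{k:\lambda^k\le s}\psi_{ik}$ satisfy
\begin{equation}\label{orlicz}
\sum_i\Psi_i\big(\lambda^{-2}|(Gv)_i|\big)\le\nu\sum_i\Psi_i(|v_i|)
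\end{equation}
strictly on $V_m$. Let $u>0$ be a Perron vector of $|G|$. Then $|G|u\ge\lambda^3u$, because $\rho(|G|)\ge\theta(G,\nu)$. Put $\Sigma(s)=\sum_j\Psi_j(su_j)$. Strictness gives $\Sigma(1)>0$ for large $m$, and we normalize $\Sigma(1)=1$. Taking $v_j=\pm su_j$ with the signs of row $i$ gives $\Psi_i(\lambda su_i)\le\Sigma(s)$. Hence
\begin{equation}\label{doubling}
\Sigma(s)\le\Sigma(\lambda s)\le n\Sigma(s)
\end{equation}
whenever $su\in V_m$. We can therefore pass to a pointwise limit along a sequence $m\to\infty$.

Let $\mathcal K$ be the set of families $(\Psi_i)$ with the following properties. Each $\Psi_i$ is nondecreasing, vanishes at $0$, and is constant on every $[\lambda^k,\lambda^{k+1})$. Moreover $\Sigma(1)=1$, and \eqref{orlicz} holds on all of $\mathbb R^n$. We have shown that $\mathcal K$ is nonempty. It is convex, and by \eqref{doubling} it is compact for pointwise convergence. The map $\Psi\mapsto\Psi(\lambda\,\cdot)/\Sigma(\lambda)$ is a continuous self-map of $\mathcal K$, so it has a fixed point by the Schauder--Tychonoff theorem. At a fixed point,
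\[
\Psi_i(s)=d_i\lambda^{kr}\quad\text{on }[\lambda^k,\lambda^{k+1}),
\]
where $r\ge0$, $d_i\ge0$, and not all $d_i$ vanish.

If $r=0$, choose $v$ such that $Gv$ has no zero entry. Then \eqref{orlicz} gives $\sum d_i\le\nu\sum d_i$, which is impossible. So $r>0$, and \eqref{orlicz} yields
\[
\sum_id_i|(Gv)_i|^r\le\nu\lambda^{3r}\sum_id_i|v_i|^r\qquad(v\in\mathbb R^n).
\]
Taking $v=e_j$ shows that $d_j=0$ forces $d_i=0$ whenever $j\to i$. By irreducibility all $d_i$ are positive. If $r\ge2$, we obtain $\nu^{-1/r}\rho_r(G)\le\lambda^3$. If $r<2$, Lemma \ref{basic}(a) gives $\rho_2(G)\le\nu^{1/r}\lambda^3\le\nu^{1/2}\lambda^3$. Both contradict $\lambda^3<\theta(G,\nu)$.
\end{IEEEproof}

To use the list we must rearrange each channel differently, whereas a delay with derivative below one preserves order. The following lemma removes this obstacle. It is a finite version of the nesting argument for group extensions in the theory of monotone equivalence \cite{Katok,ORW}.

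\begin{lemma}\label{word}
For every finite alphabet $X$ and every $\eta>0$ there is a word $\omega=\omega_1\cdots\omega_\ell$ over $X$ with the following property. For each permutation $\pi$ of $X$ there is a strictly increasing map $\iota_\pi$ into $\langle\ell\rangle$, defined at all but at most $\eta\ell$ points of $\langle\ell\rangle$, such that $\omega_{\iota_\pi(s)}=\pi(\omega_s)$.
\end{lemma}

\begin{IEEEproof}
Let $\Gamma$ be the permutation group of $X$. It suffices to find a word $(h_s)$ over $\Gamma$ and such maps with $h_{\iota_\pi(s)}=\pi h_s$. We can then take $\omega_s=h_s(x_0)$ for a fixed $x_0\in X$.

We maintain a word over $\Gamma$ and a strictly increasing partial map $\iota_\pi$ for each $\pi$. If $\iota_\pi(s)$ is defined, call $h_{\iota_\pi(s)}^{-1}\pi h_s$ the \emph{defect} of $(\pi,s)$. Let $b$ be the number of pairs with nontrivial defect and $u$ the number of pairs where $\iota_\pi(s)$ is undefined, both divided by the length of the word. Start with a one-letter word and identity maps, so that $b\le|\Gamma|$ and $u=0$.

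Fix an integer $L$. If $b>0$, let $g$ be a most frequent nontrivial defect. Replace each letter $h_s$ by the block $h_s,h_sg,\dots,h_sg^{L-1}$, with positions $(s,a)$, $0\le a<L$. Update the maps as follows.
\begin{itemize}
\item If $(\pi,s)$ has defect $g$, send $(s,a)$ to $(\iota_\pi(s),a+1)$ for $a<L-1$. The new defect is $g^{-a-1}gg^a=1$.
\item If $(\pi,s)$ has any other defect, send $(s,a)$ to $(\iota_\pi(s),a)$. The new defect is conjugate to the old one.
\end{itemize}
The new maps are strictly increasing, and
\[
b'\le(1-1/|\Gamma|)\,b,\qquad u'=u+(b-b')/L .
\]
Under iteration $b\to0$, while $u\le|\Gamma|/L$ throughout. Choose $L>2|\Gamma|/\eta$, stop when $b<\eta/2$, and delete the remaining defective pairs.
\end{IEEEproof}

We now describe one passage of a slow signal through the network, with the kinetics replaced by their static gains.

\begin{definition}
A \emph{signal} is a compactly supported step function $y:\mathbb R\to\mathbb R^n$. Its components are called \emph{channels}. A \emph{$\nu$-round} is a linear map
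\[
y\longmapsto G\,\mathrm{col}\big(\delta_j(t)\,y_j(f_j(t))\big)_{j\in\langle n\rangle}.
\]
Here each $\delta_j$ is a compactly supported step function with values in $[0,1]$. Each $f_j$ is piecewise affine with finitely many pieces, has slope one outside a bounded interval, and is such that $f_j(t)-\nu t$ is nondecreasing. Upward jumps are allowed, and all these functions are taken right-continuous.
\end{definition}

\begin{lemma}\label{rounds}
Let $G$ be irreducible, $0<\nu<1$ and $\theta(G,\nu)>1$. Then some finite sequence of $\nu$-rounds sends $Ge_1\mathbf 1_{[0,1)}$ to a signal whose first channel is at least $4$ on a set of measure at least $2$.
\end{lemma}

\begin{IEEEproof}
Suppose first that any two walks with the same length and the same endpoints have the same sign. Then $|G^k|=|G|^k$ for all $k$. Since $G$ is irreducible and $\rho(|G|)>1$, we have $|(G^k)_{11}|\ge2$ for arbitrarily large $k$. For such $k$, $(G^{2k})_{11}\ge(G^k)_{11}^2\ge4$. Apply $2k-1$ rounds that use $f_j(t)=\nu t$ and $\delta_j=1$ to read the whole signal. The result is $G^{2k}e_1$ on an interval of length $\nu^{1-2k}$, as required.

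From now on, assume that two walks with the same length and endpoints have opposite signs.

\emph{Step 1: copying and writing.} A round with $f_j(t)=t$, in which only $\delta_j$ is switched on, copies channel $j$ to channel $i$ with the factor $G_{ij}$. By irreducibility, any channel can be copied to any other with a fixed nonzero factor, regardless of what the other channels contain.

Take a shortest pair of walks with equal length, equal endpoints and opposite signs. By minimality, their last edges $j\to i$ and $j'\to i$ have $j\ne j'$. Copy a nonzero channel of $Ge_1\mathbf 1_{[0,1)}$ to their common starting vertex. Then copy the part on $[0,\frac12)$ along the first walk as far as $j$. In the same rounds, copy the part on $[\frac12,1)$ along the second walk as far as $j'$. The two parts occupy disjoint times and do not interfere.

In the next round take $f_j(t)=t$ and $f_{j'}(t)=t+\frac12$, with only $\delta_j$ and $\delta_{j'}$ nonzero and supported in $[0,\frac12)$. Channel $i$ becomes $P\delta_j(t)+P'\delta_{j'}(t)$, where $P$ and $P'$ are constants of opposite signs. Hence there is $c_0>0$, depending only on $G$, such that \emph{every} step function supported in $[0,\frac12)$ and bounded by $c_0$ can be produced in any chosen channel.

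\emph{Step 2: amplification without regard to order.} For $\nu'\ge\nu$ we have $\theta(G,\nu')\ge(\nu/\nu')^{1/2}\theta(G,\nu)$. So we can fix a rational $\nu'\in(\nu,1)$ with $\theta(G,\nu')>1$. Let $\lambda$ and $V$ be given by Lemma \ref{list} for $\nu'$, and let $M$ be the length of $V$.

Given $N$, choose finite sets $X_0\supset\dots\supset X_N$ with $|X_k|=\nu'|X_{k-1}|$ and all $|X_k|$ positive multiples of $M$. Choose labellings $v^k:X_k\to V$ that use each member of $V$ equally often. By \eqref{tails} and the symmetry of $V$, for either sign and all $s>0$,
\[
\#\{z\in X_k:\pm v^k_j(z)\ge s\}\le\#\{z\in X_{k-1}:\pm(Gv^{k-1}(z))_j\ge\lambda s\}.
\]
Match the entries of each sign in decreasing order of magnitude, and send the elements with $v_j^k(z)=0$ to unused elements. This gives injections $\pi_{kj}:X_k\to X_{k-1}$ and numbers $\delta_{kj}(z)\in[0,1]$ with
\begin{equation}\label{match}
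\lambda v^k_j(z)=\delta_{kj}(z)\,\big(Gv^{k-1}(\pi_{kj}z)\big)_j,\qquad z\in X_k .
\end{equation}
Extend each $\pi_{kj}$ to a permutation of $X_0$.

\emph{Step 3: ordering.} Take the word $\omega$ of Lemma \ref{word} for the alphabet $X_0$, and write $\iota_{kj}$ for the map belonging to $\pi_{kj}$. Put $Z_0=\langle\ell\rangle$ and
\[
Z_k=\{s:\ \omega_s\in X_k,\ \text{and }\iota_{kj}(s)\text{ is defined and lies in }Z_{k-1}\text{ for every }j\}.
\]
Let $\epsilon_k$ be the number of $s\notin Z_k$ with $\omega_s\in X_k$. Then $\epsilon_0=0$ and $\epsilon_k\le n\eta\ell+n\epsilon_{k-1}$. Applying the property of $\omega$ to transpositions shows that any two letter counts differ by at most $\eta\ell$. So, if $\eta$ is small enough in terms of $N$, each member of $V$ occurs as $v^N(\omega_s)$ for at least $\ell\nu'^N/(2M)$ positions $s\in Z_N$.

Define a signal $y^k$ as follows. Starting at $0$, assign to the elements $s\in Z_k$, in increasing order, consecutive intervals of length $\nu^{-k}/(2\ell)$. On the interval of $s$ put $y^k=\lambda^kGv^k(\omega_s)$. Let $f_j$ map this interval affinely onto the interval of $\iota_{kj}(s)\in Z_{k-1}$, and put $\delta_j=\delta_{kj}(\omega_s)$ there. The pieces of $f_j$ have slope $\nu$. Its jumps are upward because $\iota_{kj}$ is increasing. By \eqref{match}, this $\nu$-round sends $y^{k-1}$ to $y^k$.

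\emph{Step 4: assembly.} The signal $y^0$ is supported in $[0,\frac12)$ and bounded independently of $N$. By \eqref{tails}, there are $v^*\in V$ and $i^*$ with $c_1:=|(Gv^*)_{i^*}|>0$. Thus $|y^N_{i^*}|=c_1\lambda^N$ on a set of measure at least $(\nu'/\nu)^N/(4M)$.

The composition of the $N$ rounds is linear. Hence, for some $j^*$, the input $y^0_{j^*}e_{j^*}$ alone produces in channel $i^*$ values of one sign and of magnitude at least $c_1\lambda^N/n$, on a set of measure at least $(\nu'/\nu)^N/(8nM)$.

By Step 1, write $\pm c_2y^0_{j^*}$ in channel $j^*$, where $c_2>0$ is independent of $N$. Apply the $N$ rounds, switching off the other channels in the first of them. Then copy channel $i^*$ to channel $1$. With the right choice of sign, channel $1$ is at least $c_3\lambda^N$ on a set of measure at least $(\nu'/\nu)^N/(8nM)$, where $c_3>0$ is independent of $N$. Both bounds tend to infinity with $N$.
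\end{IEEEproof}

\section{Stability threshold and observer design}

\begin{theorem}\label{main}
Let $\nu=(1-\mu_1)_+(1-\mu_2)_+$, and let $\Theta(G,\nu)$ be given by \eqref{Theta}.
\begin{enumerate}
\item[(i)] If $\Theta(G,\nu)<1$, then \eqref{error} is absolutely stable independently of delay.
\item[(ii)] Suppose that $\Theta(G,\nu)>1$ and $\mu_1+\mu_2>0$. For every $\eta>0$ there are $d>0$, periodic $C^\infty$ delays satisfying \eqref{delays} with all values in $[d/(1+\eta),d]$, measurable slopes $\delta_j(t)\in[0,1]$, and smooth initial data such that
\[
\limsup_{t\to\infty}\ t^{-1}\log\|(y,p)(t)\|_{L^\infty}>0 .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of (i)]
Fix $d$ and normalize the initial history to have sup norm one. Treat the strongly connected components in order, upstream ones first. For the current component we may assume that the inputs from other components are $O(e^{-2\kappa t})$ in sup norm, for all small $\kappa>0$. Restrict all vectors and $G$ to this component. Choose $r\in[2,\infty]$ and $\Lambda$ with
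\[
\nu^{-1/r}\gamma<1,\qquad\gamma=\|\Lambda G\Lambda^{-1}\|_r .
\]
If $\nu=0$, take $r=\infty$. For $r=\infty$, all powers with exponent $-1/r$ are read as $1$.

Let $\varphi'$ be the first eigenfunction of a slightly larger box, with corresponding eigenvalues $\bar a_i'$ and $\bar c_i'$. It is bounded away from zero on $\Omega$. The maximum principle gives $e^{-t\mathcal A_i}\varphi'\le e^{-\bar a_i't}\varphi'$. Thus the operator
\[
u\longmapsto e^{\bar a_i't}\,(\varphi')^{-1}e^{-t\mathcal A_i}(\varphi'u)
\]
is positive, is symmetric for the measure $(\varphi')^2dx$, and maps $1$ to a function at most $1$. It is therefore a contraction on every $L^r((\varphi')^2dx)$. The same holds for $\mathcal C_i$.

For $t_1>0$ put
\[
[u]=\Big(\int_0^{t_1}\!\!\int_\Omega\sum_i\big|e^{\kappa t}\Lambda_{ii}u_i/\varphi'\big|^r(\varphi')^2\,dx\,dt\Big)^{1/r},
\]
with the supremum when $r=\infty$. By a change of variables, delaying the components by $\tau_i$ multiplies $[\,\cdot\,]$ by at most $e^{\kappa d}\nu_1^{-1/r}$, up to an additive constant from the history. For $\sigma_i$ the factor is $e^{\kappa d}\nu_2^{-1/r}$. The slopes do not increase $[\,\cdot\,]$. Duhamel's formula and Young's inequality now give
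\[
[y]\le\max_i\frac{\bar a_i}{\bar a_i'-\kappa}\,\gamma\,e^{\kappa d}\nu_2^{-1/r}[p]+C,\qquad
[p]\le\max_i\frac{\bar c_i}{\bar c_i'-\kappa}\,e^{\kappa d}\nu_1^{-1/r}[y]+C .
\]
The product of the two coefficients is below one if $\kappa$ and the enlargement of the box are small. So $[y]$ and $[p]$ are bounded, uniformly in $t_1$, the delays and the slopes. This finishes the case $r=\infty$.

For $r<\infty$, let $U(t)=e^{\kappa t}\|(y,p)(t)\|_{L^\infty}$ and split the Duhamel integrals at $(t-\zeta)_+$. For times $s\ge\zeta$, the semigroups map $L^r$ to $L^\infty$ with norm at most $C_\zeta e^{-2\kappa s}$, provided $\kappa$ is small. By H\"older's inequality, the earlier part contributes at most a constant to $U(t)$. Hence
\[
U(t)\le C_\zeta'+C\zeta\sup_{-d\le s\le t}U(s),
\]
with $C$ independent of $\zeta\le1$. Taking $C\zeta<1$ bounds $U$ and completes the induction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (ii)]
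\emph{Step 1: reductions.} Choose a component $C$ with $\theta(G_C,\nu)>1$. Give the other genes zero slopes and the constant delay $d$. We may then assume that $G$ is irreducible. If $\nu=0$, replace each $\mu_k\ge1$ by a number slightly below one, so that $0<\nu\le1/n$. By Lemma \ref{basic}(b) this does not change $\theta$. Thus $0<\nu<1$.

Seek solutions of the form $(y(\varepsilon t),p(\varepsilon t))\varphi(x)$. Rescaling time changes neither the derivatives of the delays nor their ratios. In the new time the equations are
\begin{equation}\label{slow}
\frac{\varepsilon}{\bar a_i}\dot y_i=-y_i+(Gu)_i,\qquad
\frac{\varepsilon}{\bar c_i}\dot p_i=-p_i+y_i(\alpha_i(t)),\qquad
u_j=\delta_j(t)\,p_j(\beta_j(t)),
\end{equation}
where $\alpha_i=t-\tau_i$ and $\beta_i=t-\sigma_i$. The rate bounds say that $\alpha_i-\nu_1t$ and $\beta_i-\nu_2t$ are nondecreasing.

\emph{Step 2: a cycle of rounds.} Let $(f^k_j,\delta^k_j)$, $k=1,\dots,N$, be the rounds of Lemma \ref{rounds}. Let $Y^0=Ge_1\mathbf 1_{[0,1)},Y^1,\dots,Y^N$ be the successive signals. Put $P_0=\{0,1\}$, and let $P_k$ consist of the breakpoints of round $k$ together with the sets $(f_j^k)^{-1}(P_{k-1})$. Each $P_k$ is finite.

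Choose a finite union $J$ of disjoint closed intervals, of total length one, which avoids $P_N$ and near which $Y_1^N\ge4$. Let $f^0_1$ map $[0,1)$ increasingly onto $J$, up to endpoints, by piecewise translations. Extend it continuously with slope one on both sides. Put $f_j^0(t)=t$ for $j\ne1$. These are the maps of round $0$, whose slopes will be chosen in Step 5.

\emph{Step 3: the delays.} Choose $S\ge1$ such that all breakpoints lie in $(-S,S)$ and $|f^k_j(s)-s|\le S$ everywhere. Let $T$ be much larger than $S$. Call $[kT-T/2,kT+T/2)$ \emph{window} $k$. Define $h_j$, with period $(N+1)T$, by
\[
h_j(kT+s)=f_j^k(s)-s\qquad(|s|\le S,\ 0\le k\le N),
\]
and interpolate affinely to the value $0$ at the ends of each window. The interpolating slopes are $O(S/T)$. Since $\nu<1$, the function $H_j(t)=h_j(t)+(1-\nu)t$ is nondecreasing for large $T$.

Put $\chi=(1-\nu_2)/(1-\nu)\in[0,1]$ and
\[
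F_j(t)=t-T+h_j(t),\qquad\beta_j(t)=t-T/2+\chi h_j(t).
\]
Up to additive constants,
\[
\beta_j-\nu_2t=\chi H_j,\qquad F_j-\nu_1\beta_j=\frac{1-\nu_1}{1-\nu}H_j .
\]
In particular $\beta_j$ is strictly increasing. Define $\alpha_j$ by $\alpha_j\circ\beta_j=F_j$, interpolating affinely across the gaps in the range of $\beta_j$. The two identities show that $\beta_j-\nu_2t$ and $\alpha_j-\nu_1t$ are nondecreasing. If $\chi>0$, then $\alpha_j$ is continuous. If $\chi=0$, then $\beta_j$ is a translation.

The resulting delays are periodic and piecewise affine, with values in $[T/2-S,T/2+S]$. Fix $T>100S$ so large that the ratio of these endpoints is at most $1+\eta$. In window $k$, $1\le k\le N$, use the slopes $\delta^k_j(t-kT)$, and repeat them periodically.

\emph{Step 4: one period.} Let $t_0=-T/4$ and $t_1=t_0+(N+1)T$, and put $C_0=\|G\|_\infty^{N+1}+1$. Note that $\|G\|_\infty>1$. Suppose that all $|y_i|,|p_i|\le C_0$ up to time $t_0$. Suppose also that $u=e_1\mathbf 1_{[0,1)}$ in the rest of window $0$. We claim that for small $\varepsilon$, uniformly over such histories,
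\begin{equation}\label{claim}
|y_i|,|p_i|\le C_0\ \text{ up to time }t_1,\qquad
p_1\ge3\ \text{ on }\beta_1([0,1))+(N+1)T .
\end{equation}

Each equation in \eqref{slow} forms an average of an earlier value of its unknown and of its past input. The weight given to times more than a fixed distance back is $O(e^{-c/\varepsilon})$. Induction over the windows first gives the crude bound $C_0\|G\|_\infty^{N+1}$, so these remote contributions are $o(1)$ as $\varepsilon\to0$.

In window $k\ge1$, the input $u$ is supported within distance $S$ of $kT$. Up to $o(1)$, it is bounded by the values of $y$ within distance $4S$ of $(k-1)T$. Those values are in turn bounded, up to $o(1)$, by $\|G\|_\infty$ times the input in window $k-1$. Thus $|u_j|\le\|G\|_\infty^k+o(1)$ in window $k$, which proves the first part of \eqref{claim}.

Next, $y(kT+s)\to Y^k(s)$ locally uniformly for $|s|<T/8$, $s\notin P_k$. This is clear for $k=0$. For $k\ge1$, take $s\notin P_k$ and an index $j$ with $\delta^k_j(s)\ne0$. Then $\beta_j$ is affine near $kT+s$, and $\alpha_j$ is affine near $\beta_j(kT+s)$. By induction, $y_j$ converges uniformly to the constant $Y_j^{k-1}(f^k_j(s))$ near $F_j(kT+s)=(k-1)T+f_j^k(s)$. Passing through the two averages gives the assertion for $k$.

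In particular $y_1\ge4-o(1)$ on a fixed neighbourhood of $NT+J$. Let $t\in[0,1)+(N+1)T$, so that $F_1(t)\in NT+J$. There is $\zeta>0$, independent of $t$ and $\varepsilon$, such that $\alpha_1$ maps $[\beta_1(t)-\zeta,\beta_1(t)]$ into that neighbourhood. For $\chi>0$ this follows from the continuity of $\alpha_1$. For $\chi=0$ it holds because $f_1^0$ maps $[-\zeta,1)$ to within $\zeta$ of $J$. Therefore $p_1(\beta_1(t))\ge4-o(1)$ uniformly in $t$. This proves \eqref{claim}, and we now fix $\varepsilon$.

\emph{Step 5: smoothing and iteration.} Convolve $\alpha_j$ and $\beta_j$ with a narrow, even, nonnegative mollifier. This preserves the periodicity, the rate bounds and the bounds on the values of the delays. It changes the maps only on a periodic set $E$, whose measure per period can be made arbitrarily small.

Take $u=e_1\mathbf 1_{[0,1)\setminus E}$ in window $0$. The right sides of \eqref{slow} have then been changed only on $E$. By Gronwall's inequality the solution changes by $O(|E\cap[t_0,t_1]|)$ on $[t_0,t_1]$, uniformly over histories bounded by $C_0$. For a narrow enough mollifier, \eqref{claim} therefore holds with $2C_0$ in place of $C_0$ and $2$ in place of $3$. Below, $\beta_1$ still denotes the unsmoothed map, which agrees with the smoothed one off $E$.

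The set $\beta_1([0,1))$ lies before $t_0$. If $p_1\ge1$ on it, then the required input in window $0$ is produced by the admissible slope
\[
\delta_1(t)=1/p_1(\beta_1(t))\quad\text{on }[0,1)\setminus E,
\]
with all slopes zero otherwise in that window. So the property
\[
|y_i|,|p_i|\le C_0\ \text{ up to time }t_0,\qquad p_1\ge1\ \text{ on }\beta_1([0,1))
\]
implies the same property for $(y,p)/2$ one period later. It holds for the constant history $y=p=e_1$. By induction and homogeneity, $p_1$ reaches $2^k$ during the $k$th period. Shifting $t_0$ to $0$ and undoing the rescaling completes the proof.
\end{IEEEproof}

Since $\Theta$ is homogeneous in $G$, the theorem has a simple reading when $\mu_1+\mu_2>0$. The supremum of the factors by which all weights $w_{ij}$ can be multiplied while keeping stability is exactly $1/\Theta$. The two classical tests appear as limiting cases.

\begin{corollary}\label{limits}
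Let $\mu_1+\mu_2>0$.
\begin{enumerate}
\item[(a)] If the LMI $G^TQG<\nu Q$ has a diagonal solution $Q>0$, then \eqref{error} is absolutely stable independently of delay. Conversely, this stability implies $\rho_2(G)\le1$, however small $\mu_1+\mu_2$ is.
\item[(b)] If each gene has at most $\Delta$ regulators and $\nu\le1/\Delta$, then $\Theta(G,\nu)=\rho(|G|)$. The threshold then does not depend on which regulations are activating and which are repressing.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Lemma \ref{basic} gives $\rho_2(G)\le\Theta(G,\nu)$, and $\Theta(G,\nu)\le\nu^{-1/2}\rho_2(G)$ for $\nu>0$. It also gives the identity in (b). Apply Theorem \ref{main}.
\end{IEEEproof}

\begin{corollary}[Observer design]\label{observer}
Let $\mu_1+\mu_2>0$, and let $\mathcal S$ be the set of genes whose mRNA or protein is measured. Let $G^0$ be the static gain matrix for zero observer gains, and put
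\[
\Theta_{\mathcal S}=\max_C\theta\big(G^0_{C\setminus\mathcal S},\nu\big).
\]
Here $C$ runs over the strongly connected components of the full network, and an empty matrix contributes zero. If $\Theta_{\mathcal S}<1$, all sufficiently large gene-wise gains make \eqref{error} absolutely stable independently of delay. If $\Theta_{\mathcal S}>1$, no gene-wise gains do.
\end{corollary}

\begin{IEEEproof}
The gains multiply the rows of $G^0$ indexed by $\mathcal S$ by positive factors, and they leave the other rows unchanged. So the components do not change, and $\Theta(G,\nu)\ge\Theta_{\mathcal S}$ by Lemma \ref{basic}(c).

As the gains tend to infinity, $G_C$ tends to a block triangular matrix with diagonal blocks $G^0_{C\setminus\mathcal S}$ and $0$. The function $\theta(\cdot,\nu)$ is an infimum of continuous functions, hence upper semicontinuous. Thus $\Theta(G,\nu)\to\Theta_{\mathcal S}$, and Theorem \ref{main} gives both statements.
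\end{IEEEproof}

\begin{remark}
Part (i) of Theorem \ref{main} covers delays common to all genes, as in \cite{Source}. Part (ii) uses different delays for different genes, although they all lie within a factor $1+\eta$ of one constant. We do not claim necessity for exactly equal delays.
\end{remark}

\begin{remark}
The threshold is exact for the information contained in \eqref{delays} and the sector bound. The destabilizing slopes vary in time, and the destabilizing delays decrease quickly at certain moments, as \eqref{delays} permits. A particular Hill function, a lower bound on the delay derivatives, or a prescribed value of $d$ may allow larger weights. The theorem does not decide the case $\Theta=1$, and it gives no converse for $\mu_1=\mu_2=0$.
\end{remark}

\begin{remark}
Diffusion enters the threshold only through the first eigenvalues $\bar a_i$ and $\bar c_i$, even though the slopes may depend on $x$. The same proofs apply to networks without diffusion, on taking $\varphi=1$ and omitting the diffusion terms from $\bar a_i$ and $\bar c_i$.
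\end{remark}

\section{Illustrative examples}

\begin{example}
Both examples in \cite{Source} have $\mu_1=\mu_2=2$, so $\Theta=\rho(|G|)$. With zero observer gains, the three-gene example gives $\Theta\approx0.064$. The one-gene example gives
\[
\Theta=\frac{0.5\cdot0.65}{(0.2+0.025\pi^2)(0.3+0.05\pi^2)}\approx0.917 .
\]
In both cases a copy of the model without output injection converges exponentially, whatever the bound $d$.
\end{example}

\begin{example}
Let $G=sH_n$, where $s>0$ and $H_n$ is a Hadamard matrix. The case $n=2$ is a two-gene network with three activations and one repression. Riesz--Thorin interpolation and Lemma \ref{basic}(b) give $\rho_r(H_n)=n^{1-1/r}$ for $r\ge2$. Hence
\[
\Theta=s\min\big\{\sqrt{n/\nu},\ n\big\}.
\]
For $1/n\le\nu<1$, the factors $(1-\mu_k)^{-1/2}$ produced by quadratic functionals describe the true loss of stability margin.
\end{example}

\begin{example}
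Take $\mu_1=\mu_2=\frac12$, so that $\nu=\frac14$, and let
\[
G=s\,\mathrm{diag}\big(2,\tfrac14H_{16}\big)+\epsilon\,(e_1e_2^T+e_2e_1^T).
\]
For $\epsilon=0$ there are two components, and each has $\theta=2s$. For $\epsilon\ne0$ the network is strongly connected, and Lemma \ref{basic}(c) gives
\[
\Theta\ge s\inf_{2\le r\le\infty}\max\{2\cdot4^{1/r},\ 4\cdot4^{-1/r}\}=2\sqrt2\,s .
\]
The infimum is attained at $r=4$, and using $\|G\|_4$ shows that $\Theta\to2\sqrt2\,s$ as $\epsilon\to0$ through nonzero values. Both $\nu^{-1/2}\rho_2(G)$ and $\rho(|G|)$ are at least $4s$.

For $s=\frac13$ and small $\epsilon\ne0$, the error system is therefore stable, although the diagonal quadratic test and the $M$-matrix test both fail. For $s=0.4$ the two separate modules are stable, but every coupling $\epsilon\ne0$ destroys delay-independent absolute stability.
\end{example}

\section{Conclusions}

For reaction-diffusion GRNs with sector-bounded time-varying slopes and gene-dependent delays, the number $\Theta(G,\nu)$ is the exact delay-independent stability threshold under one-sided derivative bounds that are not both zero. It reduces to the diagonal quadratic test in the slow limit and to the $M$-matrix test for fast delays, and it can require an intermediate exponent in between. Apart from the boundary case, it also decides which sets of measured genes admit a delay-independent observer with gene-wise gains. Exact thresholds for two-sided derivative bounds, for constant slopes, and for delays common to all genes are not obtained here.

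\end{document}
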